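# Squaring the Cut: The Cost of Accuracy in Unbalanced Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based clustering usually minimizes RatioCut or NCut, whose balancing term can overrule a cheap cut when the clusters are unbalanced. Raising the cut to a power $p>1$ weakens this term. Qian, Saligrama and Zhao suggested $p=2$ but set the idea aside for want of an algorithm. We determine how the cost of minimizing this objective grows with the accuracy. On every weighted graph, a randomized algorithm finds a $(1+\epsilon)$-optimal partition in time $\exp(\tilde O(\epsilon^{-1/(2p-2)}))$ times a polynomial. Under the randomized Exponential Time Hypothesis no smaller exponent is possible, even on unweighted graphs. For the squared cut the cost is thus $\exp(\epsilon^{-1/2+o(1)})$. The algorithm traps an optimal cluster between two nearby sets, so that the final error is quadratic in the gap. The lower bound encodes Max-Cut by parity checks with pairwise independent entries.

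## 1 Introduction and Motivation

Many clustering methods build a graph on the data and look for a cheap cut with two sizable sides. For unbalanced clusters these two aims conflict. Qian, Saligrama and Zhao [1] showed that the usual objectives can then miss a density valley. They considered squaring the cut term, saw no way to minimize the result, and changed the graph instead. We ask how much computation the objective they left behind requires at a given accuracy.

Let $G=(V,E)$ have $n$ nodes, edge weights $w_{uv}\ge0$ and node masses $\mu_v>0$. For a partition $(C,\bar C)$ into nonempty sets, put
$$\Psi_p(C)=\mathrm{Cut}(C)^p\left(\frac1{\mu(C)}+\frac1{\mu(\bar C)}\right),\tag{1}$$
where $\mathrm{Cut}(C)$ is the weight of the edges between the sides. At $p=1$ this is RatioCut if $\mu_v=1$, and NCut if $\mu_v$ is the degree of $v$.

**Example:** In the two-Gaussian example of [1] the valley separates 15% of the data. RatioCut prefers it to an even split only if the even split cuts more than $1.96$ times as much weight. For $p=2$ the threshold drops to $1.40$.

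**Discussion:** Earlier work bears on (1) in three ways.

**(1) The Ends of the Family:** As $p\to\infty$ the problem becomes minimum cut, which is easy. For $p=1$ and unit masses it is uniform sparsest cut, with approximation ratios $O(\log n)$ [2] and $O(\sqrt{\log n})$ [3]. A recent preprint reports that every constant ratio is NP-hard [4]. Approximation schemes exist for dense graphs [5].

**(2) Intermediate Powers:** Räcke's trees [6] approximate the cheapest cut of each size within $O(\log n)$. For unit masses this gives the ratio $O(\log^pn)$ for (1). In [7] the logarithm for small-set expansion is reduced to that of the number of cut edges. General balancing terms have exact continuous formulations [8], but these are nonconvex. We know of no published constant ratio for (1) on general graphs.

**(3) Lower Bounds:** Marx [9] used short probabilistically checkable proofs (PCPs) to show that several planar and geometric approximation schemes have the best possible exponent. Feige [10] and Khot [11] derived hardness of balanced cuts from constraints that look random. The first argument needs an average-case hypothesis, and the second enlarges the instance too much to identify an exponent.

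**Our Approach:** We prove that the right exponent of $1/\epsilon$ is $1/(2p-2)$, for every rational $p>1$. The upper bound assumes nothing about the graph or the balance of its clusters. The lower bound assumes the randomized Exponential Time Hypothesis (ETH), that 3-SAT has no bounded-error algorithm subexponential in the number of variables. These are complexity results. The algorithm uses the ellipsoid method, and we report no experiments and make no claim about which $p$ is statistically best.

Sec. 2 outlines the algorithm. Sec. 3 states both bounds and proves the upper one, and Sec. 4 builds the hard instances. The lemmas are proved in the appendix.

## 2 Bracketing the Optimal Cluster: Main Idea

Let $S$ be the lighter side of an optimal partition, in units where its mass and its cut are about 1. Say that $A$ is *within $m$* of $B$ if $\mu(A\triangle B)\le m$. One trial of the algorithm takes $\eta\approx\sqrt\epsilon$ and has five steps.

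**(1) Coarse Guess:** Guess a set within a small constant of $S$.

**(2) Localization:** Grow it to a region of bounded mass that contains almost all of $S$.

**(3) Refinement:** Guessing inside this region, halve the error until it is $\eta$.

**(4) Bracketing:** Find sets $A^-$ and $A^+$, within about $\eta$ of $S$, such that $A^-\subseteq S\subseteq A^+$ up to mass $\eta^2$.

**(5) Minimum Cut:** Linearize the balancing term and solve one minimum cut problem that penalizes leaving the bracket.

### 2.1 Where the Exponent Comes From

Put $D=p/(p-1)$. Optimality of $S$ forces small sets to satisfy an isoperimetric inequality of dimension $D$. We use it to split $V$ into cells of mass $\Omega(\eta^D)$ so that $S$ is within $\eta$ of a union of cells. Correcting an error of order $\eta$ means flipping $O(\eta^{1-D})$ cells, and $D-1=1/(p-1)$.

Rounding a set within $\eta$ of $S$ directly would lose order $\eta$. Inside a bracket, the linearization loses only about $\eta^2$, which halves the exponent. To build the bracket we alternate two operations. One makes the *cut* of the uncovered part of $S$ small. The other covers that part, with an error proportional to its cut.

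### 2.2 Borrowed Tools

We relax cuts to metrics as in [2]. Lemma 8 is a relative of the fact that Sobolev inequalities force volume growth [12]. Cell centers are chosen as in [13], and distributions are extracted from the ellipsoid method as in [14]. Step (5) is a form of flow-based improvement [15]. The lower bound uses self-correction along quadratic curves [16] and the representation of concave functions of a count by cuts (see [17]).

## 3 Analysis

Fix a rational $p>1$. Implied constants, including degrees of polynomials, may depend on $p$. The input is rational and has length $L$. Write $e(A,B)$ for the weight between disjoint sets, and $\mathrm{TV}(x)=\sum_{uv\in E}w_{uv}|x_u-x_v|$. Fix a power of two $a_0$ with $3a_0\le8^{-D}$.

**Normalization:** A partition with zero cut is easy to find, so assume there is none. Let $M=\mu(V)$. Fix an optimal $S$ with $s=\mu(S)\le M/2$, and let $c=\mathrm{Cut}(S)$. After multiplying $\mu$ and $w$ by powers of two, we may assume $1/2<s,c\le1$. The algorithm tries all $L^{O(1)}$ possible scalings. Define
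$$g(t)=c\left(\frac{t(M-t)}{s(M-s)}\right)^{1/p},\qquad\text{so that}\qquad\frac{\Psi_p(C)}{\Psi_p(S)}=\left(\frac{\mathrm{Cut}(C)}{g(\mu(C))}\right)^p.\tag{2}$$
The function $g$ is concave and nonnegative on $[0,M]\supseteq[0,2s]$. Hence
$$g(t)\ge c\,(1-|t-s|/s)\ge c-2|t-s|.\tag{3}$$

**Theorem 1.** *There is a randomized algorithm that, given $G,w,\mu$ and $\epsilon\in(0,1)$, finds $C$ with $\Psi_p(C)\le(1+\epsilon)\min\Psi_p$ with probability at least $2/3$, in time*
$$\exp\!\Big(O\big(\epsilon^{-1/(2p-2)}\log^{D+2}(2/\epsilon)\big)\Big)\,L^{O(1)}.$$

**Theorem 2.** *Let $0<\beta<1/(2p-2)$. Unless randomized ETH fails, no algorithm achieves this guarantee in time $\exp(O(\epsilon^{-\beta}))L^{O(1)}$. This holds on simple unweighted graphs, both for $\mu_v=1$ and for $\mu_v=\deg(v)$. In both cases exact minimization is NP-hard.*

*Proof of Theorem 1.* We use Lemmas 3–6, which are stated after this proof. Let $m_0$ be a small constant power of two, chosen in Step 2. Let $\eta<m_0$ be a power of two and put $\Lambda=\log_2(1/\eta)$. We take $\eta$ small enough that $\bar a:=6\eta\Lambda\le a_0$. Each probability below is conditional on the success of all earlier choices.

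*Step 1.* Apply Lemma 4 with accuracy $m_0$. With probability at least $1/2$, some union of cells is within $m_0$ of $S$. It has mass at most 2, so it consists of $O(1)$ cells. We guess it with probability $n^{-O(1)}$ and call it $T_0$.

*Step 2.* Start with $U=T_0$ and $m=m_0$. We maintain $\mu(S\setminus U)\le m$ and $\mu(U\setminus S)\le a_0$.

Let $\tau$ be the largest power of two with $(144\tau)^p\le m/2$. Then $\tau=\Theta(m^{1/p})$, so $m\le\tau\le1/2$ if $m_0$ is small. Lemma 6 with $X=S$ gives a set $W$, and Lemma 3(a) gives $\mu(S\setminus W)\le(144\tau)^p\le m/2$. Replace $U$ by $U\cup W$ and halve $m$.

This round adds mass at most $2m/\tau=O(m^{1/D})$. Over all rounds, $\mu(U\setminus S)$ therefore stays below $m_0+O(m_0^{1/D})$, which is at most $a_0$ for small $m_0$. After $O(\Lambda)$ rounds we have, with probability $2^{-O(\Lambda)}$, a set $R$ with
$$\mu(R)\le2,\qquad\mu(S\setminus R)\le\eta^2/3.$$

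*Step 3.* Starting from $T_0$, apply Lemma 5 repeatedly with $Z=S$, $\gamma=1$, region $R$ and $m=a/2$, for $a=m_0,m_0/2,\dots,2\eta$. With probability $\exp(-O(\eta^{1-D}\Lambda))$ this gives a set $T$ within $\eta$ of $S$.

*Step 4.* We run the following loop twice, once from $(X,U)=(S,T)$ and once from $(X,U)=(\bar S,\bar T)$. It has $\Lambda$ rounds, with $m=\eta,\eta/2,\dots,2\eta^2$. At the start of a round, $\mu(X\setminus U)\le m$ and $\mu(U\setminus X)\le\bar a$.

Apply Lemma 6 with $\tau=m/(2\eta)$, and put $Z=X\setminus W$. On success,
$$\mu(W\setminus U)\le4\eta,\qquad\mu(Z)\le3\bar a,\qquad\mathrm{Cut}(Z)\le36m/\eta.$$
Next apply Lemma 5 to $Z$, with the empty set as first approximation, $a=3\bar a$, $\gamma=36m/\eta$ and target error $m/2$. If $X=S$, use the region $R$. If $X=\bar S$, use $\bar W$, which satisfies $Z\subseteq\bar W\subseteq S\cup Z$. With probability $\exp(-O(\eta^{1-D}\Lambda^2))$ we obtain $Y$ within $m/2$ of $Z$.

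Replace $U$ by $U\cup W\cup Y$. Now $\mu(X\setminus U)\le m/2$, and $\mu(U\setminus X)$ has grown by at most $5\eta$. Since $\eta+5\eta\Lambda\le\bar a$, the invariant persists.

Let $A^+$ be the final $U$ of the first run, and $A^-$ the complement of the final $U$ of the second. Then
$$\mu(S\setminus A^+),\ \mu(A^-\setminus S)\le\eta^2,\qquad\mu(A^+\setminus S),\ \mu(S\setminus A^-)\le\bar a.\tag{4}$$

*Step 5.* By (3), $|g'(s)|\le2$. With probability $\Omega(\eta)$ we guess $\theta\in[-2,2]$ with $|\theta-g'(s)|\le\eta$. Put $P(C)=\mu(C\setminus A^+)+\mu(A^-\setminus C)$, and find $C\subseteq V$ minimizing
$$\mathrm{Cut}(C)-\theta\mu(C)+50P(C).$$
This is a cut function plus a sum of node terms, so one source–sink minimum cut computation suffices.

Write $y=\mu(C)-s$ and $P=P(C)$. By (4), $|y|\le\bar a+P$ and $P(S)\le2\eta^2$. Comparing $C$ with $S$ gives
$$0\le\mathrm{Cut}(C)\le c+\theta y-50P+100\eta^2.\tag{5}$$
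Thus $48P\le1+2\bar a+100\eta^2\le2$, and $|y|\le1/4$. In particular $C$ is nonempty and proper, and $g(s+y)\ge1/4$ by (3).

For $|t-s|\le1/4$, both $t$ and $M-t$ exceed $1/4$, and $g(t)\le3/2$ by concavity. So $g''\ge g\cdot(\log g)''\ge-48$ there. Taylor's theorem gives
$$g(s+y)\ge c+\theta y-\eta|y|-24y^2\ge c+\theta y-\eta^2-50\bar a^2-50P^2.$$
Subtract this from (5) and use $P^2\le P$. We get $\mathrm{Cut}(C)-g(\mu(C))\le101\eta^2+50\bar a^2$. By (2),
$$\Psi_p(C)\le\big(1+O(\eta^2\Lambda^2)\big)\Psi_p(S).$$

A suitable $\eta=\Theta(\sqrt\epsilon/\log(2/\epsilon))$ makes this factor at most $1+\epsilon$. A trial takes time polynomial in $L$ and $1/\epsilon$. We abandon it if a wrong guess causes a subroutine to fail or overrun. It succeeds with probability at least $L^{-O(1)}\exp(-O(\eta^{1-D}\Lambda^3))$. Repeating trials and keeping the best partition proves the theorem. ∎

In the following lemmas, the sampling procedures do not know $S$, $X$ or $Z$. They run in time polynomial in $L$, the lengths of their rational parameters and the reciprocal of the accuracy.

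**Lemma 3.** *Let $X\in\{S,\bar S\}$.*

*(a) If $\mu(A)\le1/2$, then $\mathrm{Cut}(A)\ge\frac12\mu(A)^{1/p}$.*

*(b) For every $A$, $\mathrm{Cut}(X)\le\mathrm{Cut}(A)+2\mu(A\triangle X)$.*

*(c) If $Z\subseteq X$ and $\mu(Z)\le3a_0$, then $\mathrm{Cut}(Z)\le4e(Z,X\setminus Z)$.*

**Lemma 4.** *Given an accuracy $0<\rho\le1$, one can sample a partition of $V$ into cells of mass at least $\delta=\Theta(\rho^D)$ with the following property. Each fixed $Z\subseteq V$ is within $\rho\,\mathrm{Cut}(Z)$ of a union of cells with probability at least $1/2$.*

**Lemma 5.** *Suppose we are given a first approximation $T$, a region $R$, and numbers $0<m\le\min(a,\gamma)$ with $a\le1$, such that*
$$\mathrm{Cut}(Z)\le\gamma,\quad\mu(Z\triangle T)\le a,\quad\mu(R)\le2,\quad\mu(Z\setminus R)\le m/3.$$
*Then one can sample a set that is within $m$ of $Z$ with probability at least $\frac12\exp\big(-O(a(\gamma/m)^D\log(2\gamma/m))\big)$. Here the accuracy is $m/\gamma$.*

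**Lemma 6.** *Let $X\in\{S,\bar S\}$, $0<m\le a\le a_0$ and $m\le\tau\le1/2$. Suppose we are given $U$ with $\mu(U\setminus X)\le a$ and $\mu(X\setminus U)\le m$. Then one can sample $W$ such that, with probability at least $1/2$,*
$$\mu(W\setminus U)\le2m/\tau,\qquad\mu(X\setminus W)\le3a,\qquad\mathrm{Cut}(X\setminus W)\le72\tau.$$

## 4 Hard Instances

We use two known facts. By the sparsification lemma [18], randomized ETH excludes time $2^{o(\nu)}$ for 3-SAT with $\nu$ clauses.

The second follows from Dinur's quasi-linear PCP theorem [19] and the linear-size reduction to Max-Cut [20]. There are a constant $\xi>0$ and a polynomial-time map from formulas with $\nu$ clauses to pairs $(J,\kappa)$, where $J$ is a loopless multigraph with $\nu\log^{O(1)}\nu$ nodes and edges. Let $\mathrm{mc}(J)$ be the largest fraction of its edges in a cut. Then $\mathrm{mc}(J)\ge\kappa$ if the formula is satisfiable, and $\mathrm{mc}(J)\le\kappa-\xi$ otherwise.

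### 4.1 Parity Checks

Let $J$ have $h$ nodes. Fix an integer $j>1/(p-1)$, on which constants may now depend. Put $h_0=\lceil h^{1/j}\rceil$, let $q$ be the least power of two above $2jh_0$, and let $\mathbb F$ be the field with $q$ elements. We call the $N=q^j=O(h)$ points of $\mathbb F^j$ *items*. Identify the nodes of $J$ with distinct points of $H^j$, where $H\subseteq\mathbb F$ has size $h_0$.

A *check* is specified by an edge $yz$ of $J$ and vectors $y_1,y_2,z_1,z_2\in\mathbb F^j$. It is the list of $r=2(q-1)$ items
$$y+ty_1+t^2y_2,\qquad z+tz_1+t^2z_2\qquad(t\in\mathbb F\setminus\{0\}).$$
For a set $X$ of items, let $k_X$ count the entries of a uniformly random check that lie in $X$, with multiplicity. Put $\mathrm{odd}(X)=\Pr(k_X\text{ is odd})$.

**Lemma 7.** *We have $\max_X\mathrm{odd}(X)=\mathrm{mc}(J)$. For every $X$,*
$$\mathbb E\,k_X(r-k_X)=r(r-1)\,|X|(N-|X|)/N^2.$$

A cut function can reward odd parity if a concave function of $k_X$ is added. By Lemma 7, the added term can be chosen so that its average depends only on $|X|$. The balancing term will then cancel it.

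### 4.2 The Graph

*Proof of Theorem 2.* Let $Q=\lceil16N^p\rceil$ and $\omega=N^2/(r(r-1))$. The graph contains the items, each of mass 1, and two anchors $v_+,v_-$, each of mass $Q-N/2$. It also has auxiliary nodes, of mass zero for now.

*Auxiliary nodes.* For each check and each even $i$ with $0<i<r$, add one node. Join it to each entry of the check with weight 2, to $v_+$ with weight $2(r-i)$, and to $v_-$ with weight $2i$.

Suppose $v_+\in C$, $v_-\notin C$, and $k$ entries of the check lie in $C$. The cheaper placement of this node costs $2r-2|k-i|$. Summing over $i$ gives
$$r(r/2-1)+k(r-k)-\mathbf 1\{k\text{ is odd}\}.\tag{6}$$
Indeed, the sum and (6) agree at $k=0$ and $k=r$. In between, both have second difference $-4$ at even $k$ and $0$ at odd $k$.

Multiply all these weights by $\omega$ and divide by the number of checks. Let $X$ be the set of items in $C$. By Lemma 7, the least total cost of the auxiliary nodes is
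$$B+|X|(N-|X|)-\omega\,\mathrm{odd}(X),\qquad B=\omega r(r/2-1)\le N^2/2.$$
Finally, join every item to each anchor with weight $w_0=(pQ^2-N^2/4-B)/N$. Note that $w_0\ge pQ^2/(2N)$.

*The optimum.* Put $t=|X|-N/2$ and $\Psi^0=2(pQ^2)^p/Q$. A partition that separates the anchors has sides of mass $Q\pm t$. With the best placement of auxiliary nodes its cut is $pQ^2-t^2-\omega\,\mathrm{odd}(X)$. So
$$\frac{\Psi_p(C)}{\Psi^0}=\frac{\Big(1-\frac{t^2+\omega\,\mathrm{odd}(X)}{pQ^2}\Big)^p}{1-t^2/Q^2}=1-\frac{\omega\,\mathrm{odd}(X)}{Q^2}+O(N^{4-4p}).$$

Suppose instead that one side contains no anchor. If it contains $k\ge1$ items, then $\Psi_p\ge(2w_0k)^p/k\ge(pQ^2/N)^p\ge8\Psi^0$. If it contains none, it has positive cut and zero mass, so $\Psi_p=\infty$. Hence, for large $N$,
$$\min\Psi_p=\Psi^0\Big(1-\frac{\omega}{Q^2}\,\mathrm{mc}(J)+O(N^{4-4p})\Big).\tag{7}$$

*Removing the weights.* First give the auxiliary nodes equal masses with total $1/K$. This changes the mass of any side containing an item or an anchor by a factor $1+O(1/K)$. Any other side has $\Psi_p\ge Kw_{\min}^p$, where $w_{\min}$ is the least edge weight. So (7) survives for a polynomially large integer $K$. Clear denominators, so that all masses and weights are polynomially bounded integers.

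Now replace each node $v$ by a block, the $K'$-th power of a cycle on $3K'\mu_v$ nodes. A block is $2K'$-regular and $2K'$-edge-connected. Replace each edge of weight $w$ by $w$ distinct edges between the corresponding blocks.

Block sizes are proportional to $\mu$. Block volumes are $6K'^2\mu_v$ plus a term that does not depend on $K'$. Splitting a block cuts at least $2K'$ edges, while all other cuts are unchanged. So for a polynomially large $K'$, no optimal partition splits a block. Then (7) holds for both balancing terms, with $\Psi^0$ multiplied by a known factor.

*Conclusion.* We have $\omega/Q^2=\Theta(N^{-(2p-2+2/j)})$. Since $j>1/(p-1)$, this dominates the error term in (7). A $(1+\epsilon)$-optimal partition with $\epsilon=\xi\omega/(4Q^2)$ therefore decides satisfiability. The construction takes polynomial time, so exact minimization is NP-hard.

Given $\beta<1/(2p-2)$, take $j$ so large that $\beta(2p-2+2/j)<1$. Since $N\le\nu\log^{O(1)}\nu$, the time $\exp(O(\epsilon^{-\beta}))L^{O(1)}$ is $2^{o(\nu)}$. This contradicts randomized ETH. ∎

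## References

[1] J. Qian, V. Saligrama, M. Zhao. Graph construction for learning with unbalanced data. arXiv:1112.2319, 2011.

[2] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

[3] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56, 2009.

[4] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[5] K. Deguchi, K. Kawarabayashi, H. Mori. EPTAS for hard graph cut problems for dense graphs. arXiv:2605.07265, 2026.

[6] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[7] A. Anand, E. Lee, J. Li, T. Saranurak. Approximating small sparse cuts. arXiv:2403.08983, 2024.

[8] M. Hein, S. Setzer. Beyond spectral clustering: tight relaxations of balanced graph cuts. *NIPS*, 2011.

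[9] D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.

[10] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[11] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM J. Comput.* 36, 2006.

[12] G. Carron. Inégalités isopérimétriques de Faber–Krahn et conséquences. *Séminaires et Congrès* 1, 1996.

[13] M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *JCSS* 65, 2002.

[14] R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.

[15] R. Andersen, K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.

[16] P. Gemmell, M. Sudan. Highly resilient correctors for polynomials. *Inform. Process. Lett.* 43, 1992.

[17] N. Veldt, A. Benson, J. Kleinberg. Hypergraph cuts with general splitting functions. *SIAM Review* 64, 2022.

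[18] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[19] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[20] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS* 43, 1991.

[21] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix: Supplementary Material

Two auxiliary results, Lemmas 8 and 9, are stated and proved at the end.

**Proof of Lemma 3:** Optimality and (2) give $\mathrm{Cut}(A)\ge g(\mu(A))$ for every $A$. For $t\le1/2<s$ we have $g(t)\ge c(t/s)^{1/p}\ge t^{1/p}/2$, which proves (a). Part (b) follows from (3) for $X=S$, and by taking complements for $X=\bar S$.

For (c), apply (b) to $X\setminus Z$ and use
$$\mathrm{Cut}(X\setminus Z)=\mathrm{Cut}(X)-\mathrm{Cut}(Z)+2e(Z,X\setminus Z).$$
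This gives $\mathrm{Cut}(Z)\le2e(Z,X\setminus Z)+2\mu(Z)$. By (a), $2\mu(Z)\le4\mu(Z)^{1/D}\mathrm{Cut}(Z)\le\mathrm{Cut}(Z)/2$. ∎

**Proof of Lemma 4:** Let $\delta$ be the largest power of two with $4^{D+2}\delta^{1/D}<\rho/2$. Let $\mathcal K$ be the set of semimetrics $d$ on $V$ with $\sum_{uv\in E}w_{uv}d(u,v)\le1$. It is defined by polynomially many linear inequalities.

Given $d\in\mathcal K$, define $r(u)$ as in Lemma 8. Scan the nodes in increasing order of $r$, and make $u$ a center if no earlier center is at distance at most $2r(u)$. Let $\pi(v)$ be a nearest center to $v$, so that $d(v,\pi(v))\le2r(v)$.

Distinct centers $u,u'$ are more than $2\max(r(u),r(u'))$ apart. Hence the cell $\pi^{-1}(u)$ contains the closed ball of radius $r(u)$ about $u$, and has mass at least $\delta$. By Lemma 8, the linear function
$$\ell_\pi(d)=\frac2\rho\sum_v\mu_v\,d(v,\pi(v))$$
is less than 1 at the given $d$. Lemma 9 yields a distribution on such maps $\pi$ with $\mathbb E\,\ell_\pi<1$ throughout $\mathcal K$.

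The claim is trivial for $Z=\emptyset$ and $Z=V$. Otherwise take $d(u,v)=|\mathbf 1_Z(u)-\mathbf 1_Z(v)|/\mathrm{Cut}(Z)$. Then $\mathbb E\,\mu(Z\triangle\pi^{-1}(Z))<\rho\,\mathrm{Cut}(Z)/2$, and Markov's inequality applies. ∎

**Proof of Lemma 5:** Sample cells by Lemma 4 with $\rho=m/(3\gamma)$. With probability at least $1/2$, some union of cells is within $m/3$ of $Z$, and hence within $2m/3$ of $Z\cap R$. Assume this happens.

Let $[A]$ be the union of the cells with more than half their mass in $A$. No union of cells is closer to $A$. So $Y=[Z\cap R]$ is within $2m/3$ of $Z\cap R$, and within $m$ of $Z$.

The set $Y$ is within $2a$ of $T\cap R$, and therefore so is $[T\cap R]$. Thus $Y$ and the known set $[T\cap R]$ differ in at most $4a/\delta$ cells. Both lie in $[R]$, which has at most $4/\delta$ cells. We guess the differing cells, with success probability at least $(1+4/\delta)^{-4a/\delta}$. Finally, $\delta=\Theta((m/\gamma)^D)$. ∎

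**Proof of Lemma 6:** Consider the following constraints on $x\in[0,1]^V$:
$$\mathrm{TV}(x)\le1,\qquad\sum_{v\in U}\mu_v(1-x_v)\le a,\qquad\sum_{v\notin U}\mu_vx_v\le m,\tag{8}$$
$$\mathrm{TV}(x^A)\le\mathrm{Cut}(A)+2\sum_{v\notin A}\mu_vx_v\qquad(A\subseteq V).\tag{9}$$
Here $x^A$ equals 1 on $A$ and $x$ elsewhere. The vector $\mathbf 1_X$ satisfies (8). It also satisfies (9), because submodularity of cuts and Lemma 3(b) give
$$\mathrm{Cut}(X\cup A)-\mathrm{Cut}(A)\le\mathrm{Cut}(X)-\mathrm{Cut}(X\cap A)\le2\mu(X\setminus A).$$

We describe a routine for Lemma 9, with $\mathcal K=\{\mathbf 1_X\}$. Given $x$, test the bounds $0\le x\le1$ and the constraints (8). Test (9) for the at most $n+1$ level sets $W_t=\{v:x_v>t\}$ with $0<t<1$. If a test fails, fixing the signs inside the absolute values gives a violated linear inequality, which we return.

Suppose all tests pass. Put $I(t)=\int_0^t\mathrm{Cut}(W_y)\,dy$. The coarea formula gives $I(1)=\mathrm{TV}(x)$ and $\mathrm{TV}(x^{W_t})=I(t)+(1-t)\mathrm{Cut}(W_t)$. So (9) says that, for all but finitely many $t$,
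$$I(t)-tI'(t)\le2\sum_{v:\,x_v\le t}\mu_vx_v.$$
Divide by $t^2$ and integrate over $[\tau,1]$. With (8) this gives
$$\frac{I(\tau)}\tau\le I(1)+2\sum_v\mu_v\big(\min(1,x_v/\tau)-x_v\big)\le1+2a+\frac{2m}\tau\le4.$$
Hence some $t\in[\tau/2,\tau]$ has $\mathrm{Cut}(W_t)\le8$. We return $W=W_t$ and the linear function
$$\ell_W(x)=\frac1{9\tau}\sum_{u\in W,\ v\notin W}w_{uv}x_v,$$
which is at most $8/9$ at the given $x$. By (8), every returned set satisfies $\mu(W\setminus U)\le2m/\tau$ and $\mu(U\setminus W)\le2a$. The second bound gives $\mu(X\setminus W)\le3a$.

Lemma 9 now gives a distribution with $\mathbb E\,e(W,X\setminus W)<9\tau$. With probability at least $1/2$ we have $e(W,X\setminus W)\le18\tau$. Lemma 3(c) then yields $\mathrm{Cut}(X\setminus W)\le72\tau$. ∎

**Proof of Lemma 7:** For distinct nonzero $t,t'$, the vectors $(t,t^2)$ and $(t',t'^2)$ are linearly independent. So, conditionally on the edge, the entries of a check are uniform and pairwise independent. The product $k_X(r-k_X)$ counts ordered pairs of entries with the first in $X$ and the second outside. This proves the identity.

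Fix $X$. Give each node $y$ of $J$ its own independent random curve $y+ty_1+t^2y_2$. Label the node by the parity of the number of $t\ne0$ for which the curve lies in $X$. Then $\mathrm{odd}(X)$ is the expected fraction of edges whose ends have different labels. So $\mathrm{odd}(X)\le\mathrm{mc}(J)$.

Conversely, interpolate the $0/1$ labels of a maximum cut by a polynomial $f$ on $\mathbb F^j$ of degree at most $j(h_0-1)$. On a quadratic curve, $f$ has degree less than $q-1$. Since $\sum_{t\in\mathbb F}t^i=0$ for $0\le i<q-1$, and the characteristic is two,
$$f(y)=\sum_{t\ne0}f(y+ty_1+t^2y_2).$$
Take an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$, and put $X=\{x:\lambda(f(x))=1\}$. The parity on every curve from $y$ is then the label of $y$. So $\mathrm{odd}(X)=\mathrm{mc}(J)$. ∎

**Lemma 8.** *Let $d$ be a semimetric on $V$ and let $0<\delta\le1/2$. Let $r(u)$ be the least radius of a closed ball about $u$ with mass at least $\delta$. Then*
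$$\sum_u\mu_ur(u)\le8\cdot4^D\,\delta^{1/D}\sum_{uv\in E}w_{uv}d(u,v).$$

*Proof.* Let $B(u,t)$ be the open ball. For $r(u)>0$, choose $t_u$ to minimize $\mu(B(u,t))/t^D$ over $t=4^{-i}r(u)$, $i\ge0$. The minimum exists because $\mu_u>0$. Put $m_u=\mu(B(u,t_u))$. Comparing $t_u$ with $t_u/4$ and with $r(u)$ gives
$$\mu(B(u,t_u/4))\ge4^{-D}m_u,\qquad t_u\ge r(u)(m_u/\delta)^{1/D}.$$
Let $f_u(v)=\max(0,t_u/2-d(u,v))$. Open balls about $u$ of radius at most $r(u)$ have mass below $\delta$, so Lemma 3(a) applies to them. Using $1/p+1/D=1$, we get
$$\mathrm{TV}(f_u)=\int_0^{t_u/2}\mathrm{Cut}(B(u,t))\,dt\ge\frac{t_u}8(4^{-D}m_u)^{1/p}\ge\frac{r(u)\,m_u}{2\cdot4^D\delta^{1/D}}.\tag{10}$$

Scan these nodes in decreasing order of $t_u$. Keep $u$ unless it lies in $B(u',t_{u'})$ for a node $u'$ already kept. The kept balls $B(u,t_u)$ cover $\{r>0\}$. Since $r$ is 1-Lipschitz, $r\le2r(u)$ on $B(u,t_u)$. Hence
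$$\sum_v\mu_vr(v)\le2\sum_{u\text{ kept}}r(u)m_u.$$
The kept functions $f_u$ are 1-Lipschitz and have disjoint supports. Each edge meets at most two supports, so their total variations sum to at most $2\sum_{uv\in E}w_{uv}d(u,v)$. Combining this with (10) proves the lemma. ∎

**Lemma 9.** *Let $\mathcal K$ be a nonempty set of vectors. Suppose a polynomial-time routine, given any rational $z$, returns either a linear inequality that holds on $\mathcal K$ and fails at $z$, or an object $o$ and a linear function $\ell_o$ with $\ell_o(z)<1$. Suppose the returned coefficients have polynomial length, bounded independently of $z$. Then one can compute in polynomial time a distribution on returned objects with $\mathbb E\,\ell_o(z)<1$ for all $z\in\mathcal K$.*

*Proof.* Consider the polyhedron defined by all inequalities that the routine can return, together with all constraints $\ell_o\ge1$. It is empty, and the routine is a separation oracle for it.

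Given such an oracle and a bound on coefficient lengths, the ellipsoid method decides emptiness in polynomial time [21, Theorem 6.4.1]. Its run is also a valid run for the subsystem actually returned. So this subsystem, which has polynomial size, is infeasible.

By Farkas' lemma, linear programming finds multipliers $\lambda_o\ge0$ with $\sum\lambda_o\ell_o(z)<\sum\lambda_o$ for every $z\in\mathcal K$. They are not all zero, since $\mathcal K$ is nonempty. Normalizing them gives the distribution. ∎
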